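\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Optimal Error Bounds for Coherent Sources\\ from a Hadamard Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Horn, Luo, Xu, and Yang bound the least eigenvalue $\Lambda$ of a Hadamard product and insert it into an error bound of order $\gamma^{-3}\Lambda^{-1}L^{-1/2}$ for locating $K$ possibly coherent sources with a uniform linear array of $N$ sensors. Here $L$ counts Gaussian snapshots and $\gamma$ is comparable to the least singular value of the steering matrix. For fixed $N>K\ge2$, fixed noise, and source powers in a fixed, sufficiently wide range, we find all exponents with which such a bound can hold. The best possible order is $\gamma^{-2}\Lambda^{-1}L^{-1/2}$ if $N<2K$ and $\gamma^{-2}\Lambda^{-1/2}L^{-1/2}$ if $N\ge2K$. An explicit estimator attains the square root, but no differentiable subspace method based on forward spatial smoothing does. For well-conditioned source covariances of each rank, we obtain the minimax error in the resolvable regime, up to factors independent of the separation, the noise, and $L$. We also determine the optimal coefficient in the effective-condition-number bound at fixed order and rank.
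\end{abstract}

\section{Introduction}

Spatial smoothing replaces the covariance matrix $\Sigma$ of $K$ sources by its Hadamard product $\tS$ with a Vandermonde Gram matrix; see \cite{SWK,YST}. The product can be positive definite when $\Sigma$ is singular, that is, when the sources are coherent. Yang \cite{Yang} proved that ESPRIT applied after smoothing has, at fixed noise and source powers, an error of order at most
\begin{equation}\label{eq:old}
\frac{1}{\sqrt L\,\gamma^{3}\Lambda},\qquad \Lambda=\lambda_{\min}(\tS).
\end{equation}
Here $L$ is the number of snapshots and $\gamma$ is comparable to the least singular value of the steering matrix. Horn, Luo, Xu, and Yang \cite{HLXY} made \eqref{eq:old} explicit by bounding $\Lambda$ in terms of the rank and effective condition number of $\Sigma$. Luo and Yang \cite{LY} have since found another, symmetric, bound for such eigenvalues.

Consider four sensors and two identical signals whose frequencies differ by $\Delta$. With two subarrays,
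\[
\Sigma=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
\tS=\begin{bmatrix}2&1+e^{-\ii\Delta}\\1+e^{\ii\Delta}&2\end{bmatrix},\qquad
\Lambda\sim\frac{\Delta^2}{4},
\]
and \eqref{eq:old} has order $\Delta^{-5}/\sqrt L$. We show that the worst-case order over coherent pairs is $\Delta^{-4}/\sqrt L$ for smoothed ESPRIT and $\Delta^{-3}/\sqrt L$ for the best estimator.

In this paper we determine how far each of the two steps above can be improved. The coefficient in the Hadamard bound cannot be increased at any fixed order and deficient rank; this settles a question left open in \cite[Section 4]{HLXY}. The error bound can be improved. One factor of $\gamma$ can always be removed, and $\Lambda$ can be replaced by $\sqrt\Lambda$ exactly when there are at least $2K$ sensors. The square root comes from a trace identity that produces the further Hadamard product $\Sigma\circ\tS$.

The closest sharp rates that we know concern the two extreme ranks at small noise. For a cluster of $\ell$ sources, Batenkov, Goldman, and Yomdin \cite{BGY} obtained the minimax amplification $\Delta^{-(2\ell-2)}$ for one snapshot with bounded noise. Li, Zhu, Gao, and Liao \cite{LZGL} obtained $\Delta^{-(\ell-1)}$ for ESPRIT when $\Sigma$ is nonsingular, together with a matching Cram\'er--Rao bound. Our rates interpolate between these and continue into large noise. For a fixed coherent model, asymptotically efficient estimators and Cram\'er--Rao bounds are known \cite{SS,VO,SOVM,ZY}, as are first-order variance formulas for smoothing \cite{RH}.

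Our estimator uses the eigenvalue weights of \cite{SS,VO}. It is essentially the first step of the MODE algorithm with every eigenvector retained. The idea of transforming a covariance matrix before smoothing appears in \cite{Li}. What is new here is the uniform error bounds and the proof that they are optimal.

Section~\ref{sec:main} states the results on estimation. Section~\ref{sec:upper} proves the upper bounds and Section~\ref{sec:lower} proves their sharpness. Section~\ref{sec:coef} treats the coefficient in the Hadamard bound. Sections~\ref{sec:compare} and~\ref{sec:end} contain comparisons and closing remarks.

\section{Notation, basic facts, and main results}\label{sec:main}

For a positive semidefinite $A$ of order $n$, let $\mu_k(A)$ be the least eigenvalue that occurs among its principal submatrices of order $k$. If $B\succeq0$ has rank $r\ge1$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then $\keff(B)=\lambda_1/\lambda_r$. The all-ones matrix of order $k$ is $J_k$. We use Schur's bound $\lambda_{\min}(A\circ B)\ge\lambda_{\min}(A)\min_i b_{ii}$ and the following result \cite[Corollary 3]{HLXY}.

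\begin{theorem}\label{thm:prior}
If $A,B\succeq0$ have order $n$ and $B$ has rank $r\ge1$, then
\[
\lambda_{\min}(A\circ B)\ge\frac{\mu_{n-r+1}(A)}{\keff(B)}\min_i b_{ii}.
\]
\end{theorem}

\paragraph{The model.}
Fix $N>K\ge2$ and put $P=N-K$. A \emph{model} consists of distinct frequencies $\omega_1,\dots,\omega_K\in\mathbb R/2\pi\mathbb Z$ and a matrix $\Sigma\succeq0$ of order $K$. Write
\[
z_j=e^{\ii\omega_j},\qquad D=\diag(z_j),\qquad V_m=[z_j^{\,i}]_{0\le i<m,\ 1\le j\le K},\qquad V=V_N.
\]
We observe $L$ independent, centered, circular complex Gaussian vectors with covariance
\[
R=V\Sigma V^*+\sigma^2I,\qquad\sigma>0.
\]
Their sample covariance is $\widehat R$. The error $\dist(\widehat\omega,\omega)$ of an estimate is the largest wrap-around distance in the best matching of the two lists.

For $1\le p\le P$, let $\mathcal S_p(H)$ be the sum of the $p$ contiguous principal submatrices of order $m=N-p+1$ of an $N\times N$ matrix $H$. Then
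\[
\mathcal S_p(R)=V_m\tS_pV_m^*+p\sigma^2I,\qquad
\tS_p=\sum_{i=0}^{p-1}D^i\Sigma D^{-i}=\Sigma\circ\overline{V_p^*V_p}.
\]
Since $\tS_p$ increases with $p$, we state all bounds in terms of $\tS=\tS_P$. Define
\[
\Lambda=\lambda_{\min}(\tS),\qquad q(z)=\prod_j(z-z_j),\qquad \gamma_j=|q'(z_j)|,\qquad\gamma=\min_j\gamma_j.
\]
A number $b$, which bounds the source powers, is fixed and sufficiently large in terms of $K$. Unless we say otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $N$ and $b$.

\paragraph{Basic facts.}
Let $K\le m\le N$ and $\mathbf v(z)=(1,z,\dots,z^{m-1})^T$. A divided difference of $z^i$ is a complete homogeneous symmetric polynomial in the nodes. Hence divided differences of $\mathbf v$ at unimodular nodes, with repetitions allowed, have norm $\lesssim1$. The one at $z_1,\dots,z_K$ is $\sum_j\mathbf v(z_j)/q'(z_j)$. The one with $z_j$ taken twice equals $\mathbf v'(z_j)/q'(z_j)$ modulo the range of $V_m$. Therefore
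\begin{equation}\label{eq:dist}
\dist\bigl(\mathbf v(z_j),\operatorname{span}_{k\ne j}\mathbf v(z_k)\bigr)\lesssim\gamma_j,\qquad
\dist\bigl(\mathbf v'(z_j),\operatorname{range}V_m\bigr)\lesssim\gamma_j .
\end{equation}
Row $j$ of $V_K^{-1}$ lists the coefficients of a Lagrange polynomial and has norm at most $2^{K-1}/\gamma_j$. With \eqref{eq:dist}, this gives
\begin{equation}\label{eq:vand}
\sigma_{\min}(V_m)\asymp\gamma .
\end{equation}

We measure sampling error by $\varepsilon=\|R^{-1/2}\widehat RR^{-1/2}-I\|$. The squared Frobenius norm of this matrix has mean $N^2/L$. By Markov's inequality, if $L\ge64N^2$, then
\begin{equation}\label{eq:eps}
\varepsilon\le 2N/\sqrt L\le1/4\quad\text{with probability at least }3/4.
\end{equation}

\paragraph{Estimators.}
Given a Hermitian $H$ of order $K+1$, let $\overline{\mathbf a}$ be a unit eigenvector for its least eigenvalue. Let $\Omega(H)$ list the arguments of the zeros of $a(z)=\sum_{i=0}^Ka_iz^i$; missing or undefined arguments are set to $0$. Define
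\[
\widehat\omega^{S}=\Omega\bigl(\mathcal S_P(\widehat R)\bigr),\qquad
\widehat\omega^{W}=\Omega\bigl(\mathcal S_P(\widehat R+\widehat\sigma^4\widehat R^{-1})\bigr),\qquad
\widehat\sigma^2=\lambda_{\min}(\widehat R).
\]
The first is smoothed ESPRIT with subarrays of length $K+1$. Neither requires knowledge of $\sigma$ or of the rank of $\Sigma$.

Let $\widehat\Pi$ be a leading rank-$K$ spectral projection of $\mathcal S_p(\widehat R)$, and let $\Pi(\omega)$ be the orthogonal projection onto the range of $V_{N-p+1}$. A \emph{subspace method with $p$ subarrays} is an estimator $g(\widehat\Pi)$, with $g$ independent of $L$, such that $g(\Pi(\omega))=\omega$ and $g$ is differentiable at $\Pi(\omega)$ for every $\omega$. Near $\Pi(\omega)$, the outputs are labeled by proximity to $\omega$. Smoothed ESPRIT and MUSIC are examples.

Our first result is deterministic: it holds for any Hermitian $\widehat R$ with $\varepsilon\le1/4$.

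\begin{theorem}\label{thm:upper}
Suppose that $\Lambda>0$ and $\varepsilon\le1/4$, and let $r$ be the rank of $\Sigma$. With constants depending only on $N$,
\begin{align}
\dist(\widehat\omega^{W},\omega)&\lesssim\frac{\varepsilon\sigma}{\gamma\sqrt\Lambda}\Bigl(1+\frac{\sigma}{\gamma\sqrt{\lambda_r(\Sigma)}}\Bigr),\label{eq:W1}\\
\dist(\widehat\omega^{S},\omega)&\lesssim\frac{\varepsilon\sigma}{\gamma\sqrt\Lambda}\Bigl(1+\frac{\sigma}{\gamma\sqrt\Lambda}\Bigr).\label{eq:S}
\end{align}
If $N\ge2K$, then also
\begin{equation}\label{eq:W2}
\dist(\widehat\omega^{W},\omega)\lesssim\frac{\varepsilon\sigma\bigl(\sigma+\sqrt{\lambda_1(\Sigma)}\bigr)}{\gamma^2\sqrt{\Lambda\min_j\Sigma_{jj}}}.
\end{equation}
\end{theorem}

Fix $\sigma>0$. We say that an estimator \emph{attains} $(\alpha,\beta)\in[0,\infty)^2$ if there is a constant $C$ with the following property. For all $L\ge C$ and all models with $\Lambda>0$ and $b^{-1}\le\Sigma_{jj}\le b$ for every $j$,
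\[
\dist(\widehat\omega,\omega)\le\frac{C}{\sqrt L\,\gamma^{\alpha}\Lambda^{\beta}}\quad\text{with probability at least }3/4.
\]
The bound \eqref{eq:old} corresponds to $(3,1)$.

\begin{theorem}\label{thm:exponents}
\textup{(a)} If $N<2K$, then some estimator attains $(\alpha,\beta)$ if and only if $\alpha\ge2$ and $\beta\ge1$.

\textup{(b)} If $N\ge2K$, then some estimator attains $(\alpha,\beta)$ if and only if $\alpha\ge2$ and $\alpha+2\beta\ge3$.

\textup{(c)} If $N\ge2K$, then some subspace method with at least $K$ subarrays attains $(\alpha,\beta)$ if and only if $\alpha\ge2$ and $\alpha+2\beta\ge4$.
\end{theorem}

The proof shows that every bound in (b) follows from the one with exponents $(2,\frac12)$, and every bound in (a) or (c) follows from the one with exponents $(2,1)$. With fewer than $K$ subarrays, $\tS_p$ is singular whenever $\Sigma$ has rank one.

We next describe the dependence on rank and noise. Let $2\le\ell\le K$ and $1\le r\le K$. The class $\mathcal C(\Delta,\ell,r)$ consists of the models such that
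\begin{itemize}
\item any two frequencies are at least $\Delta$ apart, and each has at most $\ell-1$ others at distance less than $1/K$;
\item $\Sigma$ has rank $r$, and its positive eigenvalues and diagonal entries lie in $[b^{-1},b]$.
\end{itemize}
Let $\mathcal E_L(\widehat\omega)$ be the infimum of the $x$ such that $\dist(\widehat\omega,\omega)\le x$ with probability at least $3/4$ for every model in this class. Put $d=\min\{\ell-1,K-r\}$ and
\[
\rho=\frac{\sigma}{\sqrt L\,\Delta^{\ell-1+d}}\Bigl(1+\frac{\sigma}{\Delta^{\ell-1}}\Bigr),\qquad
\rho'=\frac{\sigma}{\sqrt L\,\Delta^{\ell-1+d}}\Bigl(1+\frac{\sigma}{\Delta^{\ell-1+d}}\Bigr).
\]

\begin{theorem}\label{thm:minimax}
Suppose that $N\ge2K-r+1$, that $r\ge2$ or $\ell=K$, that $L\ge64N^2$, and that $\Delta$ is sufficiently small in terms of $N$. Let $\sigma>0$ be arbitrary.

\textup{(a)} We have $\mathcal E_L(\widehat\omega^W)\lesssim\rho$. If $\rho\le\Delta$, then $\mathcal E_L(\widehat\omega)\gtrsim\rho$ for every estimator, even one that knows $\sigma$ and the class.

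\textup{(b)} We have $\mathcal E_L(\widehat\omega^S)\lesssim\rho'$. Every subspace method with at least $K-r+1$ subarrays satisfies $\liminf_{L\to\infty}\mathcal E_L(\widehat\omega)/\rho'\gtrsim1$.
\end{theorem}

The assumption $N\ge2K-r+1$ is the sensor count required in \cite{HLXY}.

\section{Proof of the upper bounds}\label{sec:upper}

The plan is to show that the estimated polynomial is small at the true nodes. The first lemma converts this into a bound on its zeros.

\begin{lemma}\label{lem:roots}
Let $a$ be a polynomial of degree at most $K$ whose coefficient vector has norm one, and let $\widehat\omega$ list the arguments of its zeros. Then
\[
\dist(\widehat\omega,\omega)\lesssim\eta:=\sum_j|a(z_j)|/\gamma_j .
\]
\end{lemma}

\begin{proof}
Since the error is at most $\pi$, we may assume that $\eta\le2^{-K-3}/K$. Put $c_j=a(z_j)/q'(z_j)$ and
\[
a^{(t)}(z)=a_Kq(z)+t\sum_jc_j\frac{q(z)}{z-z_j},\qquad0\le t\le1 .
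\]
Lagrange interpolation gives $a=a^{(1)}$. Comparing coefficient norms gives $1\le2^K(|a_K|+\eta)$, so $|a_K|\ge2^{-K-1}$.

A zero $z$ of $a^{(t)}$ is either a node or satisfies $|a_K|\le\eta/\min_j|z-z_j|$. It therefore lies in the union of the closed discs of radius $2^{K+1}\eta$ about the nodes. As $t$ increases from $0$ to $1$, the zeros move continuously from the nodes, and each stays in one component of this union. A component has diameter at most $2^{K+2}K\eta\le1/2$, and the assertion follows.
\end{proof}

\begin{lemma}\label{lem:fit}
Suppose that $\varepsilon\le1/4$. Let $a$ be the polynomial that defines $\widehat\omega^W$, and put $u_j=a(z_j)$ and $D_u=\diag(u_j)$. Then
\begin{equation}\label{eq:fit}
\|V_PD_u\Sigma V^*R^{-1/2}\|_F\le10\sqrt P\,\varepsilon\sigma .
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $\mathbf c\in\mathbb C^{K+1}$ with polynomial $c(z)$, let $T=T(\mathbf c)$ be the $P\times N$ matrix whose rows are the successive shifts of $(c_0,\dots,c_K,0,\dots,0)$. Then $\|T\|_F=\sqrt P$ and $TV=V_P\diag(c(z_j))$. Define
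\[
\phi(\mathbf c)=\|T(R-\sigma^2I)R^{-1/2}\|_F,\qquad
\psi(\mathbf c)=\|T(\widehat R-\widehat\sigma^2I)R^{-1/2}\|_F .
\]
The left side of \eqref{eq:fit} is $\phi(\mathbf a)$.

Since $(1-\varepsilon)R\preceq\widehat R\preceq(1+\varepsilon)R$ and $\lambda_{\min}(R)=\sigma^2$, we have $|\widehat\sigma^2-\sigma^2|\le\varepsilon\sigma^2$. Thus
\[
(\widehat R-\widehat\sigma^2I)-(R-\sigma^2I)=R^{1/2}GR^{1/2},\qquad\|G\|\le2\varepsilon .
\]
Using $R^{1/2}=(R-\sigma^2I)R^{-1/2}+\sigma^2R^{-1/2}$, we obtain
\begin{equation}\label{eq:phipsi}
|\phi(\mathbf c)-\psi(\mathbf c)|\le2\varepsilon\|TR^{1/2}\|_F\le2\varepsilon\bigl(\phi(\mathbf c)+\sigma\sqrt P\bigr).
\end{equation}

Let
\[
\widehat W=(\widehat R-\widehat\sigma^2I)\widehat R^{-1}(\widehat R-\widehat\sigma^2I)=\widehat R+\widehat\sigma^4\widehat R^{-1}-2\widehat\sigma^2I .
\]
The quantity $\tr(T\widehat WT^*)=\mathbf c^T\mathcal S_P(\widehat W)\overline{\mathbf c}$ is minimized at $\mathbf c=\mathbf a$. It lies between $\psi(\mathbf c)^2/(1+\varepsilon)$ and $\psi(\mathbf c)^2/(1-\varepsilon)$. If $\mathbf q$ is the normalized coefficient vector of $q$, then $\phi(\mathbf q)=0$, so
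\[
\psi(\mathbf a)\le\tfrac32\psi(\mathbf q)\le3\varepsilon\sigma\sqrt P .
\]
Now \eqref{eq:phipsi} gives $(1-2\varepsilon)\phi(\mathbf a)\le5\varepsilon\sigma\sqrt P$.
\end{proof}

The next lemma is what removes $\lambda_r(\Sigma)$ from \eqref{eq:W2}. It treats the two Vandermonde factors in \eqref{eq:fit} together, using the classical diagonalization of a Bezout matrix.

\begin{lemma}\label{lem:bezout}
For every $\mathbf u\in\mathbb C^K$,
\[
\lambda_{\min}(\Sigma\circ\tS)\sum_j\gamma_j^2|u_j|^2\lesssim\|V_KD_u\Sigma V^*\|_F^2 .
\]
\end{lemma}

\begin{proof}
Write $U=V_K$, and let $F$ be the reversal permutation matrix of order $K$. Since $|z_j|=1$, we have $\overline U=FUD^{1-K}$. Define $Z$ by
\[
\frac{q(x)-q(y)}{x-y}=\sum_{i,k=0}^{K-1}Z_{ik}x^iy^k .
\]
Its entries are zeros or coefficients of $q$, so $\|Z\|\lesssim1$. Evaluation at pairs of nodes gives $U^TZU=\diag(q'(z_j))$.

For $0\le i<P$, the matrix $X_i=UD_u\Sigma D^{-i}U^*$ consists of $K$ consecutive columns of $UD_u\Sigma V^*$. Since $U^*=D^{1-K}U^TF$,
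\[
Y_i:=X_iFZ=UM_iU^{-1},\qquad M_i=D_u\Sigma D^{1-K-i}\diag(q'(z_j)).
\]
Taking complex conjugates gives $F\overline{Y_i}F=UD^{1-K}\overline{M_i}D^{K-1}U^{-1}$. The same similarity $U$ appears in both formulas, so it cancels in the trace of the product. With $w_j=u_j\overline{q'(z_j)}z_j^{2K-2}$ and $\overline{\Sigma_{kj}}=\Sigma_{jk}$, we get
\begin{align*}
\tr(Y_iF\overline{Y_i}F)&=\sum_{j,k}(M_i)_{jk}\,z_k^{1-K}\,\overline{(M_i)_{kj}}\,z_j^{K-1}\\
&=\sum_{j,k}w_j\,z_j^{\,i}\,\Sigma_{jk}^2\,z_k^{-i}\,\overline{w_k}.
\end{align*}
The sum of these quantities over $i$ is $\mathbf w^T(\Sigma\circ\tS)\overline{\mathbf w}$. Each has modulus at most $\|Y_i\|_F^2\le\|Z\|^2\|X_i\|_F^2$. Since $|w_j|=\gamma_j|u_j|$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathbf u$ be as in Lemma~\ref{lem:fit}. Factor $\Sigma=SS^*$ with $S$ of size $K\times r$. By \eqref{eq:vand},
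\[
\tau:=\sigma_{\min}(VS)\gtrsim\gamma\sqrt{\lambda_r(\Sigma)} .
\]
A singular value decomposition of $VS$ shows that $(VS)^*R^{-1}VS\succeq\frac{\tau^2}{\tau^2+\sigma^2}I$. Hence
\[
B:=\Sigma V^*R^{-1}V\Sigma\succeq\frac{\tau^2}{\tau^2+\sigma^2}\,\Sigma .
\]
By the Schur product theorem, the square of the left side of \eqref{eq:fit} is
\[
\mathbf u^T\bigl(B\circ\overline{V_P^*V_P}\bigr)\overline{\mathbf u}\ge\frac{\tau^2}{\tau^2+\sigma^2}\,\Lambda\|\mathbf u\|^2 .
\]
Thus $\|\mathbf u\|\lesssim\varepsilon\sigma(1+\sigma/\tau)/\sqrt\Lambda$, and Lemma~\ref{lem:roots} gives \eqref{eq:W1}.

For \eqref{eq:S}, regard $\mathcal S_P(R)$ as the covariance of an array of $K+1$ sensors with source covariance $\tS$ and noise power $P\sigma^2$. Since $\mathcal S_P$ preserves the semidefinite order, $\mathcal S_P(\widehat R)$ has relative error at most $\varepsilon$. For $K+1$ sensors no smoothing takes place, and the two estimators coincide because $x+\widehat\sigma^4/x$ is increasing for $x\ge\widehat\sigma^2$. So \eqref{eq:W1}, applied to this array, is \eqref{eq:S}.

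If $N\ge2K$, then $V_K$ is a submatrix of $V_P$. Lemmas~\ref{lem:fit} and~\ref{lem:bezout} and Schur's bound for $\Sigma\circ\tS$ give
\[
\Lambda\min_j\Sigma_{jj}\,\sum_j\gamma_j^2|u_j|^2\lesssim\varepsilon^2\sigma^2\|R\|\lesssim\varepsilon^2\sigma^2\bigl(\sigma^2+\lambda_1(\Sigma)\bigr).
\]
Since $\sum_j|u_j|/\gamma_j\le\gamma^{-2}\sum_j\gamma_j|u_j|$, Lemma~\ref{lem:roots} gives \eqref{eq:W2}.
\end{proof}

\section{Sharpness of the error bounds}\label{sec:lower}

We use Le Cam's two-point method \cite[Chapter 2]{Tsy} in the following form.

\begin{lemma}\label{lem:twopoint}
Suppose that two models have covariances $R_0+C$ and $R_1+C$, in which $C\succeq0$, $R_0\succ0$, and
\[
\|R_0^{-1/2}(R_1-R_0)R_0^{-1/2}\|_F\le\frac1{2\sqrt L}.
\]
If their frequency lists are at distance $\delta$, then no estimator has error less than $\delta/2$ with probability at least $3/4$ in both models.
\end{lemma}

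\begin{proof}
Let $x_1,\dots,x_N$ be the eigenvalues of the matrix inside the norm; they lie in $[-\frac12,\frac12]$. If $C=0$, the Kullback--Leibler divergence of the two samples is
\[
L\sum_i\bigl(x_i-\log(1+x_i)\bigr)\le L\sum_ix_i^2\le\tfrac14 .
\]
By Pinsker's inequality, their total variation distance is less than $1/2$. Adding independent Gaussian vectors with covariance $C$ cannot increase it. The two events of success are disjoint, so they cannot both have probability at least $3/4$.
\end{proof}

\subsection{Arbitrary estimators}

In the following construction, one coherent signal occupies the whole cluster and nearly cancels at the array. We then move only $d+1$ of its frequencies, by adding a constant to their polynomial. This moment-preserving deformation is familiar from the single-snapshot problem; compare \cite{BGY}. The frequencies that stay fixed carry the other $r-1$ signals, which therefore reveal nothing about the move.

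\begin{proposition}\label{prop:all}
Under the hypotheses of Theorem~\ref{thm:minimax}, if $\rho\le\Delta$, then every estimator satisfies $\mathcal E_L(\widehat\omega)\gtrsim\rho$.
\end{proposition}

\begin{proof}
Let
\[
h_1(x)=\prod_{j=1}^{d+1}(x-2j),\qquad h_2(x)=\prod_{j=d+2}^{\ell}(x-2j),\qquad Q_t=(h_1-t)h_2 .
\]
There is a $t_0>0$, depending only on $K$, such that for $0\le t\le t_0$ the zeros $x_1(t),\dots,x_\ell(t)$ of $Q_t$ are real and satisfy
\[
|x_j(t)-2j|\le\tfrac12,\qquad|x_1(t)-2|\gtrsim t,\qquad x_j(t)=2j\quad(j>d+1).
\]
Put $\omega_j(t)=\Delta x_j(t)$ for $j\le\ell$ and $\omega_j(t)=2\pi(j-\ell)/K$ for $j>\ell$. These frequencies are admissible when $\Delta$ is small, and $\dist(\omega(t),\omega(0))\gtrsim\Delta t$.

Let $\mathbf s_t\in\mathbb R^K$ have entries $1/Q_t'(x_j(t))$ for $j\le\ell$ and $0$ otherwise. Let $\Sigma'$ be a direct sum of $r-1$ all-ones matrices with total order $K-d-1$. Such a matrix exists because $K-d-1\ge r-1$, and $K-d-1=0$ if $r=1$. Set
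\[
\Sigma_t=\mathbf s_t\mathbf s_t^T+(0_{d+1}\oplus\Sigma').
\]
These matrices have rank $r$ and positive diagonal. They form a compact family that does not depend on $\Delta$, so all the models $(\omega(t),\Sigma_t)$ lie in $\mathcal C(\Delta,\ell,r)$ once $b$ is large in terms of $K$.

The array covariance of the model with parameter $t$ is $R_t+C$. Here $C\succeq0$ is the contribution of $\Sigma'$, which does not depend on $t$, and
\[
R_t=\mathbf f_t\mathbf f_t^*+\sigma^2I,\qquad\mathbf f_t=V(\omega(t))\,\mathbf s_t .
\]
By the residue theorem,
\[
(\mathbf f_t)_k=\frac1{2\pi\ii}\oint_{|x|=1/\Delta}\frac{e^{\ii k\Delta x}}{Q_t(x)}\,dx,\qquad0\le k<N .
\]
The numerator has modulus at most $e^N$ on the contour. Also $1/Q_t-1/Q_0=t/(h_1Q_t)$, and $h_1Q_t$ has degree $\ell+d+1$. Consequently, with $\mathbf e=\mathbf f_t-\mathbf f_0$,
\begin{equation}\label{eq:cancel}
\|\mathbf f_0\|\lesssim\Delta^{\ell-1},\qquad\|\mathbf e\|\lesssim t\Delta^{\ell+d}.
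\end{equation}

Put $\theta=(1+\sigma/\Delta^{\ell-1})^{-1}$ and $t=c\rho/\Delta$, in which $0<c\le\min\{t_0,1\}$. Then \eqref{eq:cancel} gives
\[
\|R_0^{-1/2}\mathbf f_0\|\le\min\Bigl\{1,\frac{\|\mathbf f_0\|}{\sigma}\Bigr\}\lesssim\theta,\qquad
\frac{\|\mathbf e\|}{\sigma}\lesssim\frac{c}{\theta\sqrt L}.
\]
We also have $\|\mathbf e\|/\sigma\lesssim\theta$. If $\sigma\ge\Delta^{\ell-1}$, this follows from \eqref{eq:cancel}. Otherwise $\theta\ge1/2$ and it follows from the last display. Hence
\[
\|R_0^{-1/2}(R_t-R_0)R_0^{-1/2}\|_F\le2\|R_0^{-1/2}\mathbf f_0\|\frac{\|\mathbf e\|}{\sigma}+\frac{\|\mathbf e\|^2}{\sigma^2}\lesssim\frac c{\sqrt L}.
\]
For a small enough constant $c$, Lemma~\ref{lem:twopoint} applies with $\delta\gtrsim\Delta t=c\rho$.
\end{proof}

The next example shows that the hypothesis $N\ge2K$ in \eqref{eq:W2} cannot be weakened, even for widely separated sources.

\begin{example}\label{ex:short}
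Let $K<N<2K$ and $0<\lambda\le1$. Take
\[
\omega_j(t)=t+\frac{2\pi j}{K},\qquad s_j=e^{2\pi\ii j/K},\qquad\Sigma=\mathbf s\mathbf s^*+\lambda I .
\]
Then $\gamma=K$. Smoothing turns $\mathbf s\mathbf s^*$ into a matrix of rank at most $P<K$, so $\Lambda=P\lambda$.

Entry $k$ of $V\mathbf s$ vanishes unless $K$ divides $k+1$. In the range $0\le k<N$ this happens only for $k=K-1$, and that entry has modulus $K$. Thus $V\mathbf s\mathbf s^*V^*$ does not depend on $t$, and the covariances at $t$ and $0$ differ by $O(\lambda t)$. For large $L$, Lemma~\ref{lem:twopoint} applies with $\delta=t\asymp\sigma^2/(\lambda\sqrt L)$. In one of these two models, any given estimator has error $\gtrsim\sigma^2/(\Lambda\sqrt L)$ with probability greater than $1/4$.
\end{example}

\subsection{Subspace methods}

The derivative of a subspace method depends on the frequencies but not on $\Sigma$. We can therefore choose the phases of the sources after the derivative has been fixed.

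\begin{proposition}\label{prop:sub}
Under the hypotheses of Theorem~\ref{thm:minimax}, suppose that $d\ge1$. Every subspace method with $p\ge K-r+1$ subarrays satisfies
\[
\liminf_{L\to\infty}\sqrt L\,\mathcal E_L(\widehat\omega)\gtrsim\sigma^2\Delta^{-2(\ell-1+d)} .
\]
\end{proposition}

\begin{proof}
Take $\omega=\omega(0)$ and $\Sigma'$ from the proof of Proposition~\ref{prop:all}. For a diagonal unitary $\Phi=\diag(\varphi_j)$, let $\Sigma=\Phi(J_{d+1}\oplus\Sigma')\Phi^*$. This model lies in $\mathcal C(\Delta,\ell,r)$. Each of the $r$ blocks has order at most $p$, so $\tS_p\succ0$. Moreover, $\tS_p^{-1}=\Phi\Gamma\Phi^*$ with $\Gamma$ independent of $\Phi$. Write $m=N-p+1$, $\Pi=\Pi(\omega)$, and $W=V_m(V_m^*V_m)^{-1}$.

\emph{The derivative.} A tangent vector $\dot\Pi$ at $\Pi$ is determined by the matrix $\dot\Pi V_m$, whose columns are orthogonal to the range of $V_m$. So the derivative of the first output of $g$ has the form $\operatorname{Re}\tr(G^*\dot\Pi V_m)$, with $\Pi G=0$ and $G$ independent of $\Phi$.

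Let $\mathbf g_j$ and $\mathbf w_j$ denote the columns of $G$ and $W$. If $\omega_1$ moves at unit speed, then $\dot\Pi V_m=(I-\Pi)\dot V_m$. Since $g(\Pi(\omega))=\omega$,
\[
\operatorname{Re}\bigl(\ii z_1\mathbf g_1^*(I-\Pi)\mathbf v'(z_1)\bigr)=1 .
\]
Also, $1/\|\mathbf w_2\|$ is the distance from column $2$ of $V_m$ to the span of the others. Now \eqref{eq:dist} gives
\begin{equation}\label{eq:gw}
\|\mathbf g_1\|\gtrsim\Delta^{-(\ell-1)},\qquad\|\mathbf w_2\|\gtrsim\Delta^{-(\ell-1)}.
\end{equation}

\emph{The variance.} Perturb $\mathcal S_p(R)$ in a Hermitian direction $H$. Differentiating the commutation relation between a matrix and its spectral projection gives $\dot\Pi V_m=(I-\Pi)HW\tS_p^{-1}$. The derivative of $\widehat\omega_1$ in this direction is therefore $\tr(YH)$, in which
\[
Y=\tfrac12(Y_0+Y_0^*),\qquad Y_0=W\Phi\Gamma\Phi^*G^* .
\]
Since $Y_0=\Pi Y_0(I-\Pi)$, we have $\|Y\|_F^2=\|Y_0\|_F^2/2$.

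The adjoint map $\mathcal S_p^*$ adds $p$ diagonally shifted copies of its argument. It is injective, because it preserves the first nonzero entry on each diagonal. By the central limit theorem and the delta method, $\sqrt L(\widehat\omega_1-\omega_1)$ converges to a centered normal variable with standard deviation
\[
\nu=\|R^{1/2}\mathcal S_p^*(Y)R^{1/2}\|_F\ge\sigma^2\|\mathcal S_p^*(Y)\|_F\gtrsim\sigma^2\|Y_0\|_F .
\]
Such a variable lies in $[-\nu,\nu]$ with probability less than $3/4$ when $\nu>0$. Hence $\liminf\sqrt L\,\mathcal E_L(\widehat\omega)\ge\nu$.

\emph{The phases.} The mean of $\overline{\varphi_2}\varphi_1Y_0$ over independent uniform phases is $\Gamma_{21}\mathbf w_2\mathbf g_1^*$. So for some $\Phi$,
\[
\|Y_0\|_F\ge|\Gamma_{21}|\,\|\mathbf w_2\|\,\|\mathbf g_1\| .
\]
In view of \eqref{eq:gw}, it remains to prove that $|\Gamma_{21}|\gtrsim\Delta^{-2d}$.

The leading block of $\Gamma$ is the complex conjugate of $(U^*U)^{-1}$, in which $U$ consists of the first $d+1$ columns of $V_p$. Let $T$ be the upper triangular matrix whose $k$th column holds the weights of the divided difference at $z_1,\dots,z_k$. Then $|T_{jk}|\asymp\Delta^{1-k}$ for $j\le k$. The matrix $UT$ has bounded entries, and its top square block is lower triangular with unit diagonal. Hence $M=((UT)^*UT)^{-1}$ has all its eigenvalues $\asymp1$. From $(U^*U)^{-1}=TMT^*$ we obtain
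\[
\overline{\Gamma_{21}}=T_{2,d+1}M_{d+1,d+1}\overline{T_{1,d+1}}+O(\Delta^{1-2d}).
\]
The first term has modulus $\asymp\Delta^{-2d}$ and dominates when $\Delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Apply \eqref{eq:vand} to each set of $K-r+1\le P$ nodes. A node in such a set has at most $d$ others at distance less than $1/K$, so $\mu_{K-r+1}(\overline{V_P^*V_P})\gtrsim\Delta^{2d}$. The definition of $\gamma$ and Theorem~\ref{thm:prior} now give
\begin{equation}\label{eq:class}
\gamma\gtrsim\Delta^{\ell-1}\quad\text{and}\quad\Lambda\gtrsim\Delta^{2d}\qquad\text{on }\mathcal C(\Delta,\ell,r).
\end{equation}
The two upper bounds follow from \eqref{eq:eps}, \eqref{eq:W1}, and \eqref{eq:S}. The lower bound in (a) is Proposition~\ref{prop:all}.

For (b), note that $\rho\le\Delta$ when $L$ is large. If $d=0$, then $\rho'=\rho$ and (a) applies. If $d\ge1$, combine (a), Proposition~\ref{prop:sub}, and the inequality $\rho'\le\rho+\sigma^2\Delta^{-2(\ell-1+d)}/\sqrt L$.
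\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
In this proof, constants may also depend on $\sigma$, $\alpha$, and $\beta$. We have $\gamma\lesssim1$ and $\Lambda\lesssim1$, so an attained exponent may always be increased. By \eqref{eq:S}, the subspace method $\widehat\omega^S$ attains $(2,1)$.

If $N\ge2K$, then $\widehat\omega^W$ attains $(2,\frac12)$ by \eqref{eq:W2}. In this case Schur's bound and \eqref{eq:vand} give $\Lambda\gtrsim\gamma^2$, so $\beta$ may be decreased by $x$ if $\alpha$ is increased by $2x$. This proves sufficiency in all three parts.

Conversely, suppose that $\widehat\omega$ attains $(\alpha,\beta)$. Take $\ell=K$ and any $r$ with $N\ge2K-r+1$. By \eqref{eq:class}, for large $L$,
\[
\sqrt L\,\mathcal E_L(\widehat\omega)=O\bigl(\Delta^{-\alpha(K-1)-2\beta(K-r)}\bigr).
\]
Compare this with Theorem~\ref{thm:minimax}(a), letting first $L\to\infty$ and then $\Delta\to0$. We obtain
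\[
\alpha(K-1)+2\beta(K-r)\ge2(K-1)+(K-r).
\]
The choice $r=K$ gives $\alpha\ge2$. If $N\ge2K$, the choice $r=1$ gives $\alpha+2\beta\ge3$. For a subspace method, Theorem~\ref{thm:minimax}(b) doubles the last term and gives $\alpha+2\beta\ge4$. If $N<2K$, letting $\lambda\to0$ in Example~\ref{ex:short} gives $\beta\ge1$.
\end{proof}

\section{Sharpness of the Hadamard bound at fixed order and rank}\label{sec:coef}

It is shown in \cite{HLXY} that the coefficient $1/\keff(B)$ in Theorem~\ref{thm:prior} is optimal if it must serve all orders at once. The cases of fixed order, fixed rank, and two singular factors are left open there. Rank one forces $\keff(B)=1$, and equality in that case is established in \cite{HLXY}. The remaining ranks are as follows.

\begin{proposition}\label{prop:coef}
Fix $2\le r\le n$ and $\kappa\ge1$. Let $c$ be the largest number such that
\[
\lambda_{\min}(A\circ B)\ge c\,\mu_{n-r+1}(A)\min_ib_{ii}
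\]
for all $A,B\succeq0$ of order $n$ for which $B$ has rank $r$ and $\keff(B)=\kappa$. Then
\[
c=\frac1\kappa\quad\text{if }r<n,\qquad c=\frac{n}{(n-1)\kappa+1}\quad\text{if }r=n .
\]
If $r<n$ and $\kappa>1$, the value is unchanged when $A$ is also required to be singular.
\end{proposition}

\begin{proof}
Let $r<n$. Theorem~\ref{thm:prior} gives $c\ge1/\kappa$. For small $\delta>0$, let $\mathbf x$ have $r$ entries equal to $1$ followed by $n-r$ entries equal to $\delta$. Put
\[
H=(I_r-J_r/r)\oplus0,\qquad B=H+\kappa\frac{\mathbf x\mathbf x^T}{\|\mathbf x\|^2},\qquad
E=0_{n-1}\oplus\Bigl[\frac{r(r-1)}{\delta^2}\Bigr].
\]
Then $B$ has rank $r$, $\keff(B)=\kappa$, and $\min_ib_{ii}=\kappa\delta^2/\|\mathbf x\|^2$.

Consider a vector $\mathbf y=H\mathbf y+t\mathbf x$ in the range of $B$ with at least $r-1$ zero entries. If $t=0$, then $\mathbf y^*E\mathbf y=0$. If $t\ne0$, its first $r$ entries consist of $r-1$ zeros and one entry $rt$, so $\mathbf y^*H\mathbf y=r(r-1)|t|^2=\mathbf y^*E\mathbf y$. In both cases $\mathbf y^*H\mathbf y\ge\mathbf y^*E\mathbf y$.

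Fix $\eta>0$ and let $\Pi$ project onto the range of $B$. The unit vectors with at least $r-1$ zero entries form a compact set. Hence, for large $M$, the matrix $A_0=H+2\eta I+M(I-\Pi)$ satisfies $\mathbf y^*A_0\mathbf y\ge\mathbf y^*(E+\eta I)\mathbf y$ for all of them. Thus
\[
A=(E+\eta I)^{-1/2}A_0(E+\eta I)^{-1/2}
\]
has $\mu_{n-r+1}(A)\ge1$. The Rayleigh quotient of $A\circ B$ at the vector of diagonal entries of $(E+\eta I)^{1/2}$ is
\[
\frac{\tr(A_0B)}{\tr(E+\eta I)}=\frac{r-1+2\eta\tr B}{r(r-1)\delta^{-2}+n\eta}\longrightarrow\frac{\delta^2}{r}\qquad(\eta\to0).
\]
Therefore $c\le\|\mathbf x\|^2/(r\kappa)$, which tends to $1/\kappa$ as $\delta\to0$.

Suppose that $\kappa>1$. Write $\mu=\mu_{n-r+1}(A)$ and $\lambda=\lambda_{\min}(A)$, and take one of these pairs with ratio $c'=\lambda_{\min}(A\circ B)/(\mu\min_ib_{ii})<1$. Schur's bound gives $\lambda\le c'\mu<\mu$. For the singular matrix $A-\lambda I$, the corresponding ratio is at most $(c'\mu-\lambda)/(\mu-\lambda)\le c'$.

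Now let $r=n$ and $c_0=n/((n-1)\kappa+1)$. The pair $A=J_n$, $B=\kappa I-(\kappa-1)J_n/n$ from \cite{HLXY} shows that $c\le c_0$. For the reverse inequality, the Schur product theorem reduces the problem to showing that $B\succeq c_0(I\circ B)$ whenever $I\preceq B\preceq\kappa I$.

For a unit vector $\mathbf x$, put $X=\mathbf x\mathbf x^*-c_0\diag(|x_i|^2)$. This matrix has trace $1-c_0$ and at most one positive eigenvalue. For every unit vector $\mathbf y$ we have $\sum_i|x_iy_i|^2\ge|\mathbf x^*\mathbf y|^2/n$, so $\mathbf y^*X\mathbf y\le1-c_0/n$. The positive part of $X$ therefore has trace $\xi\le1-c_0/n$, and
\begin{align*}
\mathbf x^*\bigl(B-c_0(I\circ B)\bigr)\mathbf x=\tr(XB)&\ge\xi-\kappa(\xi-1+c_0)\\
&\ge\kappa(1-c_0)-(\kappa-1)(1-c_0/n)=0 .\qedhere
\end{align*}
\end{proof}

\section{Quantitative comparisons and limitations}\label{sec:compare}

\begin{example}
Fix $\sigma$, let $N\ge2K-r+1$, and consider the class $\mathcal C(\Delta,K,r)$. Each bound below has the form $\Delta^{-e}/\sqrt L$.
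\begin{center}
\begin{tabular}{lcc}
 & exponent $e$ & $K=4$, $r=2$\\ \hline
\eqref{eq:old} with Theorem~\ref{thm:prior} & $5K-2r-3$ & $13$\\
best subspace method, as $L\to\infty$ & $4K-2r-2$ & $10$\\
best estimator, when $\rho\le\Delta$ & $3K-r-2$ & $8$
\end{tabular}
\end{center}
In particular, locating every source to within a sufficiently small fixed fraction of $\Delta$ requires on the order of $\Delta^{-2(3K-r-1)}$ snapshots, and that many suffice. Each unit of rank that is lost multiplies this number by $\Delta^{-2}$.
\end{example}

The loss from using a subspace method depends on the noise. The ratio $\rho'/\rho$ is bounded for $\sigma\le\Delta^{\ell-1+d}$. It then grows in proportion to $\sigma$, and it has order $\Delta^{-d}$ for $\sigma\ge\Delta^{\ell-1}$. An analysis restricted to small noise therefore does not detect it.

As in the form of \eqref{eq:old} used in \cite{HLXY}, our constants depend on the array size, and we have not tried to optimize them. Theorem~\ref{thm:minimax} does not determine the error when $\rho>\Delta$, or when $r=1$ and $\ell<K$. The lower bound for subspace methods is asymptotic in $L$. It does not cover forward--backward smoothing, or methods that also use the eigenvalues of the smoothed matrix.

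\section{Conclusion}

The Hadamard bound of \cite{HLXY} has the optimal coefficient at every deficient rank, and its order is exactly what is needed to reach the minimax error for coherent sources. The room for improvement lies in the passage from the eigenvalue to the error. At fixed noise and with at least $2K$ sensors, smoothing $\widehat R+\widehat\sigma^4\widehat R^{-1}$ in place of $\widehat R$ reduces $\gamma^{-3}\Lambda^{-1}$ to $\gamma^{-2}\Lambda^{-1/2}$, and neither exponent can then be lowered on its own. It would be useful to have versions of these bounds that are uniform as the number of sensors grows.

\end{document}
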